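# Sub-Gaussian Tails Characterize Collapse from Every Initialization in Nonlinear $\beta$-VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong regularization can leave the latent variables of a $\beta$-VAE with no information about the data. Vu, Wan and Wei proved that alternating optimization of a linear-Gaussian $\beta$-VAE with learned decoder covariance collapses from every initialization once $\beta>1$. We study the same procedure with unrestricted encoders and nonlinear decoders, for any data with a density and finite variance. Let $\beta_*$ be the threshold above which every trajectory collapses. We prove that $\beta_*$ is finite if and only if the data are sub-Gaussian, and equals one if and only if they are Gaussian. For log-concave data, $\beta_*$ matches the sub-Gaussian constant of the whitened data up to a universal factor, in every dimension. For Gaussian scale mixtures, including sparse factor models, we determine $\beta_*$ exactly and show that information decays at the exact order $\beta^{-2t}$ above it. We also find the exact threshold of the $\lambda\beta$-VAE for these mixtures. An example shows that $\beta_*$ can be exponentially larger than the value at which collapse becomes globally optimal.

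## 1 Introduction

Representation learning seeks latent variables that reflect the factors generating the data. The $\beta$-VAE (Higgins et al., 2017) pursues this goal by multiplying the Kullback–Leibler (KL) term of the variational objective by a weight $\beta$. When the weight is too large, training discards the factors altogether.

Vu, Wan & Wei (2026, Theorem 3.2) established this *informational collapse* in a linear-Gaussian model. For every $\beta>1$ and every initialization, exact alternating optimization drives the latent–factor mutual information to zero. Their proof uses a matrix recursion for the encoder gain that has no counterpart for nonlinear maps. Moreover, a linear model sees the data only through their covariance. It cannot tell us how collapse depends on sparsity, clusters or tails.

We remove both the linearity of the model and the Gaussianity of the data. Statements about all initializations then require more than an analysis of minimizers. The trivial solution may be locally stable, and even globally optimal, while the iteration remains trapped at an informative state. Our main tool for excluding such traps is *resampling*: we feed the current encoder a perturbed observation that has the same law as the data. This lowers the information cost without changing the aggregated posterior, and it yields a lower bound on the progress of the next update.

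**Summary of Contributions**

- **Characterization of Collapse:** For data with a density, a finite collapse threshold exists exactly when the data are sub-Gaussian. It equals one exactly when they are Gaussian (Theorem 3.2).
- **Dimension-Free and Exact Thresholds:** We determine the threshold up to a universal factor for all log-concave data, and exactly for all Gaussian scale mixtures (Theorem 3.2).
- **Exact Decay Rate:** Under explicit conditions, information decays at the order $\beta^{-2t}$, with matching upper and lower bounds (Theorem 4.1).
- **Effect of the Auxiliary Penalty:** We compute the exact threshold of the $\lambda\beta$-VAE for Gaussian scale mixtures (Theorem 4.2).
- **Separation from Optimality:** For two clusters of width $\sigma$, collapse is globally optimal once $\beta\gtrsim\log(1/\sigma)$, but $\beta_*$ has order $\sigma^{-2}$ up to a logarithm (Proposition 5.1).

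## 2 Related Work

**Collapse in Linear Models.** Lucas et al. (2019) and Wang & Ziyin (2022) describe the optima of linear VAEs, and Ichikawa & Hukushima (2025) derive high-dimensional collapse thresholds. The closest result to ours is that of Vu, Wan & Wei (2026), which concerns all trajectories of an algorithm with a learned full covariance. Their theorem is the Gaussian, linearly initialized case of Theorems 3.2 and 4.1.

**Local Stability Beyond Linear Models.** Dai et al. (2020) show that nonlinear decoders can create collapsed local minima. Li et al. (2026) give a local stability criterion for nonlinear Gaussian VAEs with fixed decoder variance. Doutsas & Figliuzzi (2026) obtain local thresholds for general latent families and likelihoods with affine decoders. For whitened data and a Gaussian decoder of identity covariance, both criteria give the value one, whatever the distribution. Neither addresses convergence from arbitrary initializations.

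**Alternating Optimization.** Our updates are those of deterministic annealing (Rose, 1998; Ueda & Nakano, 1998), a relative of the algorithm of Blahut (1972). Xu, Fazel & Du (2024) use Gaussian integration by parts to prove global convergence of gradient EM on a single Gaussian with known covariance. Appendix D applies this idea to non-Gaussian data and a learned covariance.

**Information Inequalities.** Bounding conditional means by mutual information under sub-Gaussianity is standard (Russo & Zou, 2016). The rare-event perturbation in our lower bound follows arguments for hypercontractivity and the information bottleneck (Anantharam et al., 2013; Wu et al., 2019). Our log-concave bound uses the slicing theorem of Klartag & Lehec (2025). The connection between slicing and entropy was developed by Bobkov & Madiman (2011).

## 3 Nonlinear Framework

### 3.1 Generative Model

Factors $v$, observations $y\in\mathbb R^n$ and latent variables $x\in\mathbb R^m$, $m\ge1$, form a Markov chain $v\to y\to x$. Throughout, the law $\mu$ of $y$ has a Lebesgue density and finite covariance $\Sigma_y$. One example is the *additive model*

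$$y=G(v)+\tilde z,\qquad \tilde z\sim\mathcal N(0,\sigma^2\mathrm{Id})\ \text{ independent of }v,\quad\sigma>0. \tag{1}$$

We call $y$ a *Gaussian scale mixture* if it has the law of $S^{1/2}g$, where $g$ is standard Gaussian and $S$ is an independent random positive semidefinite matrix.

The prior is $p=\mathcal N(0,\mathrm{Id}_m)$. An encoder is any Markov kernel $q(dx|y)$, and $\bar q$ denotes the resulting law of $x$. A decoder is $\mathcal N(f(x),\Sigma)$, with $f$ measurable and $\Sigma\succ0$.

### 3.2 Variational Objective

An invertible affine change of $y$, applied also to the decoder, changes the $\beta$-VAE objective by a constant. We therefore whiten the data, so that $\mathbb Ey=0$ and $\mathbb Eyy^\top=\mathrm{Id}$. Formulas containing $\Sigma_y$ or $\sigma$ refer to the original coordinates. With $|a|_\Sigma^2=a^\top\Sigma^{-1}a$, the objective is

$$\mathcal L(q,f,\Sigma)=\tfrac12\mathbb E|y-f(x)|^2_\Sigma+\tfrac12\log\det\Sigma-\tfrac n2+\beta R(q), \tag{2}$$

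where (Hoffman & Johnson, 2016)

$$R(q)=\mathbb E\,\mathrm{KL}(q(\cdot|y)\|p)=I(x;y)+\mathrm{KL}(\bar q\|p). \tag{3}$$

The trivial solution $(p,0,\mathrm{Id})$ has objective zero.

Our bounds involve three constants of the whitened data.

- The **sub-Gaussian constant** is $K=\sup_{\theta\ne0}2\Lambda(\theta)/|\theta|^2\in[1,\infty]$, where $\Lambda(\theta)=\log\mathbb Ee^{\theta\cdot y}$.
- The **smoothness scale** $\ell$ is the largest $r\le1$ such that $\mathrm{TV}(y,y+h)\le1/8$ whenever $|h|\le r$. It is positive for every density, since translation is continuous in $L^1$.
- The **Lipschitz constant** $\kappa$ is the infimum of $L^2$ over representations $y\overset d=T(\omega,g)$. Here $g$ is a standard Gaussian vector of any finite dimension, independent of $\omega$, and each $T(\omega,\cdot)$ is $L$-Lipschitz with Gaussian mean zero. The Gaussian Poincaré inequality gives $\kappa\in[1,\infty]$.

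### 3.3 Informational Collapse

Both blocks of (2) can be minimized exactly.

**Lemma 3.1** (Exact Updates). *For a decoder $(f_t,\Sigma_t)$, the optimal encoder is*

$$q_{t+1}(dx|y)=Z_t(y)^{-1}\exp\Big(-\frac{|y-f_t(x)|^2_{\Sigma_t}}{2\beta}\Big)p(dx), \tag{4}$$

*where $Z_t$ normalizes. Write $\mathbb E_{t+1}$ for expectation under this encoder. Its optimal decoder is*

$$f_{t+1}(x)=\mathbb E_{t+1}[y|x],\qquad \Sigma_{t+1}=\mathbb E_{t+1}\mathrm{Cov}(y|x)\succ0. \tag{5}$$

*Proof.* See Appendix A.

Alternating optimization repeats (4) and (5) from an arbitrary decoder $(f_0,\Sigma_0)$. If $y$ is Gaussian and $f_0$ is linear, all iterates are linear-Gaussian, and the procedure is Algorithm 1 of Vu, Wan & Wei (2026).

Let $I_t=I_t(x;y)$ be the mutual information under $q_t$, and let $R_t=R(q_t)$. A trajectory *collapses* if $I_t\to0$. By data processing, this forces $I_t(x;v)\to0$. Define

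$$\beta_*=\sup\big(\{1\}\cup\{\beta>1:\text{some trajectory does not collapse}\}\big).$$

**Theorem 3.2** (Informational Collapse for General Data). *Let $y$ have a density and finite second moments. The following hold for all $n$ and $m$.*

1. *We have $K\le\beta_*\le2^{13}K/\ell^2$. In particular, $\beta_*<\infty$ if and only if $y$ is sub-Gaussian.*
2. *If $y$ is log-concave, then $K\le\beta_*\le C_*K$ for a universal constant $C_*$.*
3. *We have $\beta_*\le\kappa$. For a Gaussian scale mixture,*
$$\beta_*=K=\operatorname*{ess\,sup}\lambda_{\max}(\Sigma_y^{-1}S).$$
4. *We have $\beta_*=1$ if and only if $y$ is Gaussian.*

*In model (1), the lower bounds also hold for factor information. Some trajectory satisfies $\liminf_tI_t(x;v)>0$ if $1<\beta<K$, and also if $y$ is non-Gaussian and $\beta>1$ is sufficiently close to one.*

*Proof.* See Appendices B–D.

In model (1), Pinsker's inequality applied to the noise gives $\ell\ge\sigma/(4\|\Sigma_y\|_2^{1/2})$. Hence, for arbitrary factors and mixing maps,

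$$K\le\beta_*\le2^{17}K\,\|\Sigma_y\|_2/\sigma^2. \tag{6}$$

## 4 Decay of Information and the Role of $\lambda$

### 4.1 Exact Decay Rate

Although the threshold depends on the distribution, the rate of collapse in the following regimes does not.

**Theorem 4.1** (Rate of Collapse). *Suppose that $\beta>2K$, or that $y$ is a Gaussian scale mixture and $\beta>K$. Consider a collapsing trajectory whose initial mean $f_0$ has finite moments of all orders under $p$ and is not almost everywhere constant. There are constants $c,C>0$, depending on the trajectory, such that for all large $t$,*

$$c\,\beta^{-2t}\le I_t\le R_t\le C\beta^{-2t},\qquad\|\Sigma_t-\mathrm{Id}\|_2\le C\beta^{-2t}.$$

*Moreover, $\beta^tf_t$ converges pointwise and in $L^2(p)$ to a function $h$, and $h(x)\ne h(x')$ whenever $f_0(x)\ne f_0(x')$.*

*Proof.* See Appendix E.

The moment condition covers every initial decoder of polynomial growth. For scale mixtures, the theorem applies throughout $\beta>\beta_*$. Each coordinate–factor information $I_t(x_i;v_j)$ is at most $I_t$, so the information gaps used to score disentanglement are also $O(\beta^{-2t})$.

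### 4.2 Effect of the $\lambda$-Penalty

The $\lambda\beta$-VAE adds $\lambda\mathbb E|y-f(x)|^2$ to the objective, in the original coordinates. For the linear-Gaussian model, Vu, Wan & Wei (2026, Appendix E) show that $\beta>1+2\lambda\|\Sigma_y\|_2$ suffices for collapse, without a converse. Let $\beta_*(\lambda)$ be the threshold for unrestricted alternating optimization of the penalized objective.

**Theorem 4.2** (Exact $\lambda\beta$-VAE Threshold). *For every Gaussian scale mixture with a density and finite variance, and every $\lambda\ge0$,*

$$\beta_*(\lambda)=\operatorname*{ess\,sup}\lambda_{\max}\big(S(\Sigma_y^{-1}+2\lambda\,\mathrm{Id})\big).$$

*Proof.* See Appendix F.

For Gaussian data, this value is $1+2\lambda\|\Sigma_y\|_2$.

## 5 Examples

### 5.1 Linear Mixing of Non-Gaussian Factors

Take $G(v)=\Gamma v$ in (1), with independent factors and $\gamma=\|\Gamma\|_2>0$. The linear model collapses for every $\beta>1$ in each of the following cases.

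**Sparse Factors.** Let each factor be standard Gaussian with probability $\alpha>0$ and zero otherwise. Then $\Sigma_y=\alpha\Gamma\Gamma^\top+\sigma^2\mathrm{Id}$. Also $S\preceq\Gamma\Gamma^\top+\sigma^2\mathrm{Id}$, with equality with positive probability. Hence

$$\beta_*(\lambda)=\frac{\gamma^2+\sigma^2}{\alpha\gamma^2+\sigma^2}+2\lambda(\gamma^2+\sigma^2).$$

For $\lambda=0$ and small noise, the threshold approaches $1/\alpha$.

**Laplace Factors.** Here $K=\infty$. For every $\beta>1$, some trajectory retains information about the factors.

**Uniform Factors.** Here $K=1$. A unit-variance uniform variable is a $\sqrt{6/\pi}$-Lipschitz function of a standard Gaussian, and the whitened $y$ is a norm-one linear image of the standardized factors and noise. Thus $1<\beta_*\le6/\pi$. In particular, the equality $\beta_*=K$ does not extend to all log-concave data.

### 5.2 Two Separated Clusters

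**Proposition 5.1** (Persistence Beyond Global Optimality). *Let $y=v+\sigma g$, where $v$ is a uniform sign, $g\sim\mathcal N(0,1)$ is independent of $v$, and $0<\sigma\le1/2$. Then $K=1$, and the trivial solution is the unique global minimizer for $\beta>2+2\log(1+\sigma^{-2})$. Nevertheless,*

$$\frac1{8\sigma^2\log(8/\sigma^2)}\le\beta_*\le2^{17}(1+\sigma^{-2}).$$

*Proof.* See Appendix G.

Consequently, $K$ alone cannot bound $\beta_*$ for general densities, and the exponent of $\ell$ in Theorem 3.2 cannot be lowered.

## 6 Conclusion

For data with a density, sub-Gaussianity decides whether strong regularization makes a nonlinear $\beta$-VAE collapse from every initialization. The threshold one belongs to Gaussian data alone. Sparsity raises it by an explicit amount, and clusters can raise it far beyond the point at which collapse becomes optimal.

These results concern exact population updates with unrestricted encoders and Gaussian decoders with a learned full covariance. They do not cover stochastic gradient training or encoders constrained to be Gaussian. The behavior at $\beta=\beta_*$ and an exact threshold for general densities are left open.

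## A Proof of Lemma 3.1 and Basic Estimates

Throughout the appendices, $\beta>1$ and $s=1/\beta$. Constants $c,C>0$ may depend on $\mu$, $\beta$ and the initialization, but not on $t$, $x$ or $y$. We repeatedly use the Donsker–Varadhan inequality

$$\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu\Phi-\log\mathbb E_\mu e^\Phi. \tag{7}$$

### A.1 Exact Updates

*Proof of Lemma 3.1.* Since $f_t$ is bounded on a set of positive prior mass, $e^{-C_t(1+|y|^2)}\le Z_t(y)\le1$ for some $C_t<\infty$. Thus $\log Z_t$ is integrable. For every encoder $q$,

$$\mathcal L(q,f_t,\Sigma_t)=\beta\,\mathbb E\,\mathrm{KL}\big(q(\cdot|y)\|q_{t+1}(\cdot|y)\big)-\beta\,\mathbb E\log Z_t+\tfrac12\log\det\Sigma_t-\tfrac n2. \tag{8}$$

This proves (4). The conditional mean minimizes every positive definite quadratic loss, and the residual covariance then minimizes (2) over $\Sigma$. That covariance is positive definite because the law of $y$ given $x$ has a density. $\square$

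For $t\ge1$, let $Q_t$ be the joint law of $(x,y)$ under $q_t$, and set

$$V_t=\mathrm{Id}-\Sigma_t=\mathbb E_tf_tf_t^\top=\mathbb E_tf_ty^\top,$$

$$\mathcal L_t=\mathcal L(q_t,f_t,\Sigma_t)=\tfrac12\log\det\Sigma_t+\beta R_t,\qquad\Delta_t=\mathcal L_t-\mathcal L_{t+1}.$$

By (8), $\Delta_t\ge\beta\,\mathrm{KL}(Q_t\|Q_{t+1})\ge0$. Comparing $q_{t+1}$ with the encoder that ignores $y$ and outputs $\bar q_t$ gives

$$\Delta_t\ge\beta I_t-\operatorname{tr}(\Sigma_t^{-1}V_t). \tag{9}$$

If $K<\infty$, apply (7) to the law of $y$ given $x$, with $\Phi(y)=f_t(x)\cdot y/K$. Averaging over $x$ gives

$$\operatorname{tr}V_t\le2KI_t. \tag{10}$$

### A.2 Uniform Bounds

**Lemma A.1** (Bounds Along a Trajectory). *The following hold for $t\ge1$, without assuming $K<\infty$.*

*(a) $\sum_t\Delta_t<\infty$, $\inf_t\lambda_{\min}(\Sigma_t)>0$ and $\sup_tR_t<\infty$.*

*(b) $\mathbb E_{t+1}[|f_t|^2\,|\,y]\le C(1+|y|^2)$ for every $y$. The second-moment matrices of $(f_t(x),y)$ under $Q_t$ and $Q_{t+1}$ differ by $o(1)$.*

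*(c) Along any subsequence, $I_t\to0$ if and only if $V_t\to0$.*

*Proof.* (a) Let $\rho$ be the density of $\mu$. Choose $b$ such that $A=\{\rho\le b\}$ has mass $\alpha>1/\beta$. Let $\gamma_x$ be the density of $\mathcal N(f_t(x),\Sigma_t)$, and put $\Phi=\mathbf 1_A\log(\gamma_x/b)$. Then $\mathbb E_\mu e^\Phi\le2$. Since $\mathbb E_t|y-f_t|^2_{\Sigma_t}=n$, applying (7) conditionally on $x$ gives $I_t\ge-\frac\alpha2\log\det\Sigma_t-C$. Therefore

$$\mathcal L_1\ge\mathcal L_t\ge\tfrac12(\alpha\beta-1)\log(1/\det\Sigma_t)-C.$$

As $\Sigma_t\preceq\mathrm{Id}$, all three claims follow.

(b) Markov's inequality gives $\bar q_t(A_t)\ge1/2$ for $A_t=\{|f_t|^2\le2n\}$. Data processing gives $R_t\ge\frac12\log(1/p(A_t))-\log2$, so $p(A_t)\ge c$. Together with (a), this implies

$$\mathbb E_{t+1}\big[e^{s|y-f_t|^2_{\Sigma_t}/2}\,\big|\,y\big]=Z_t(y)^{-1}\le e^{C(1+|y|^2)}.$$

By Markov's inequality, $|f_t|^2\le C(1+|y|^2+\xi_t)$ for a variable $\xi_t\ge0$ with $Q_{t+1}(\xi_t>r\,|\,y)\le e^{-r}$. This proves the moment bound and the uniform integrability of $|f_t|^2$ under $Q_{t+1}$. Under $Q_t$, uniform integrability follows from $|f_t|^2\le\mathbb E_t[|y|^2|x]$. Finally, Pinsker's inequality gives $\mathrm{TV}(Q_t,Q_{t+1})\le\sqrt{\Delta_t/(2\beta)}\to0$, so the second moments differ by $o(1)$.

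(c) If $I_t\to0$, then $\mathrm{TV}(Q_t,\bar q_t\otimes\mu)\to0$. The variables $f_t(x)\cdot y$ are uniformly integrable under both laws, with respective means $\operatorname{tr}V_t$ and $0$. Hence $V_t\to0$. The converse follows from (9) and (a). $\square$

## B Proof of Theorem 3.2: Lower Bounds

**Lemma B.1** (A Negative Objective Prevents Collapse). *If $\mathcal L(q,f_0,\Sigma_0)<0$ for some $q$, then $\liminf I_t>0$. In model (1), also $\liminf I_t(x;v)>0$.*

*Proof.* We have $\frac12\log\det\Sigma_t\le\mathcal L_t\le\mathcal L_1<0$, so Lemma A.1(c) gives the first claim.

After whitening, model (1) reads $y=G(v)+\tilde z$ with $\mathbb EG(v)=0$ and $\tilde z\sim\mathcal N(0,N)$, where $0\prec N\preceq\mathrm{Id}$. Suppose $I_t(x;v)\to0$ along a subsequence. The argument of Lemma A.1(c), applied to $G(v)$, shows that $\mathbb E_t|\mathbb E_t[G(v)|x]|^2\to0$. Hence $V_t':=\mathrm{Cov}(\mathbb E_t[\tilde z|x])=V_t+o(1)$. Data processing and the Gaussian maximum-entropy bound give

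$$I_t\ge I_t(x;\tilde z)\ge\tfrac12\log\frac{\det N}{\det(N-V_t')}\ge-\tfrac12\log\det(\mathrm{Id}-V_t')=-\tfrac12\log\det\Sigma_t+o(1).$$

The last equality uses Lemma A.1(a). Thus $\mathcal L_t\ge o(1)$ along the subsequence, a contradiction. $\square$

**The Case $1<\beta<K$.** Choose $\theta$ with $\Lambda(\theta)>\beta|\theta|^2/2$. Then $U=e^{\theta\cdot y-\beta|\theta|^2/2}$ has mean in $(1,\infty]$. Take $\Sigma_0=\mathrm{Id}$ and $f_0=\beta\theta\,\mathbf 1_A$, where $p(A)=\varepsilon$. By (8),

$$\min_q\mathcal L(q,f_0,\Sigma_0)=-\beta\,\mathbb E\log(1+\varepsilon(U-1)). \tag{11}$$

For $\varepsilon\le1/2$, the variable $\varepsilon^{-1}\log(1+\varepsilon(U-1))$ is at least $-2$, and it tends to $U-1$ as $\varepsilon\to0$. By Fatou's lemma, (11) is negative for small $\varepsilon$. Lemma B.1 gives $\beta_*\ge K$ and the corresponding claim about factors.

**The Non-Gaussian Case.** Choose a unit vector $e$ such that $e\cdot y$ is not Gaussian. Let $W=e\cdot y+\xi$, with $\xi\sim\mathcal N(0,1)$ independent of $y$. Encode $x_1=W/\sqrt2$, and draw the other latent coordinates independently from the prior. This encoder has $R=\frac12\log2$.

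The best linear predictor of $y$ is $eW/2$, with residual covariance $\mathrm{Id}-ee^\top/2$. If $\rho_W$ is the density of $W$, differentiating the convolution gives $\mathbb E[e\cdot y|W]=W+(\log\rho_W)'(W)$. If this equaled $W/2$, then $W$ would be Gaussian, and so would $e\cdot y$, by characteristic functions. The optimal decoder therefore has $0\prec\Sigma\preceq\mathrm{Id}-ee^\top/2$ without equality, so $\det\Sigma<1/2$.

Its objective $\frac12\log\det\Sigma+\frac\beta2\log2$ is negative for $\beta$ close to one. Lemma B.1 gives $\beta_*>1$ and the remaining claim about factors. $\square$

## C Proof of Theorem 3.2: Upper Bounds by Resampling

Assume $K<\infty$. Fix $t\ge1$, write $f=f_t$, and choose orthonormal coordinates in which $\Sigma_t=\operatorname{diag}(d_1,\dots,d_n)$ with $d_1\le\dots\le d_n$. In this appendix, $f_i$ denotes a coordinate of $f$. By (9) and (10),

$$\Delta_t\ge(\beta-2K/d_1)I_t. \tag{12}$$

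It remains to show that the objective falls by a fixed amount whenever $d_1$ is small.

### C.1 The Resampling Inequality

**Lemma C.1** (Resampling). *Let $(x,y)\sim Q_t$, and let $y'\sim\mu$ be conditionally independent of $x$ given $y$. Then*

$$\Delta_t\ge\beta\big(I_t-I(x;y')\big)-\sum_i\chi_i,\qquad\chi_i=\frac{\mathbb E[f_i(x)(y_i-y_i')]}{d_i}.$$

*If $\mathbb E(y_i-y'_i)^2\le a^2d_i$ with $a\ge0$, then $\chi_i\le a+a^2/2$.*

*Proof.* The law of $x$ given $y'$ is an encoder $q'$ with $\bar q'=\bar q_t$. By (3), $R_t-R(q')=I_t-I(x;y')$. Since $y_i$ and $y_i'$ have the same law, the $i$th reconstruction term increases by

$$\tfrac12\big(\mathbb E(y_i'-f_i)^2/d_i-1\big)=\chi_i.$$

Now use $\mathcal L_{t+1}\le\mathcal L(q',f_t,\Sigma_t)$. The last claim follows from the triangle inequality in $L^2$. $\square$

### C.2 General Densities

Let $\beta>2^{13}K/\ell^2$. If $d_1\ge(\ell/64)^2$, then (12) gives $\Delta_t\ge(\beta-2^{13}K/\ell^2)I_t$.

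Otherwise, put $r=64\sqrt{d_1}<\ell$ and

$$W=W(y)=(\lfloor y_1/r\rfloor,y_2,\dots,y_n).$$

Draw $y'$ from the law of $y$ given $W$, conditionally independently of $(x,y)$. Only the first coordinate changes, and by at most $r$. Hence $\sum_i\chi_i\le64+64^2/2=2112$. Also,

$$I_t-I(x;y')\ge I(x;y|W)=\mathrm{KL}\big(\mathrm{Law}(x,y)\,\|\,\mathrm{Law}(x,y')\big). \tag{13}$$

We separate these two laws by an event. Chebyshev's inequality gives $\mathbb P(|y_1-f_1(x)|\le2\sqrt{d_1})\ge3/4$.

By conditional independence, $(f_1(x),y')$ has the law of $(F(W(y'),U),y')$ for a measurable $F$ and a uniform variable $U$ independent of $y'$. Fix $U$, and define

$$A=\{a\in\mathbb R^n:|a_1-F(W(a),U)|\le2\sqrt{d_1}\}.$$

A segment of length $r$ parallel to the first axis meets at most two level sets of $W$. It therefore meets $A$ in length at most $8\sqrt{d_1}=r/8$. By the definition of $\ell$,

$$\mu(A)\le\frac18+\frac1r\int_0^r\mathbb P(y+\tau e_1\in A)\,d\tau\le\frac14.$$

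Thus $\mathbb P(|y_1'-f_1(x)|\le2\sqrt{d_1})\le1/4$. Pinsker's inequality bounds (13) below by $1/2$, and Lemma C.1 gives $\Delta_t\ge\beta/2-2112>1$.

In both cases,

$$\Delta_t\ge\min\{1,(\beta-2^{13}K/\ell^2)I_t\}.$$

Since $\Delta_t\to0$, the trajectory collapses. This completes part 1. $\square$

### C.3 Log-Concave Densities

We use the slicing theorem in the following form. *There is a universal $B\ge1$ such that every centered log-concave density on $\mathbb R^k$ with identity covariance is at most $B^k$.* Klartag & Lehec (2025, Theorem 1.2 and equations (5)–(6)) bound the density at the origin. Its supremum is at most $e^k$ times that value (Fradelizi, 1997).

The next lemma shows that precise information about some coordinates and coarse information about the others have additive costs, even when the coordinates are dependent.

**Lemma C.2** (Information at Two Scales). *Let $\mu$ be log-concave. Partition the coordinates into $H$ and $J$, with $|H|=k\ge1$. Let $W$ be a random variable, and suppose $\mathbb E|y_H-a(W)|^2_\Omega\le k$ for some function $a$ and some $\Omega\succ0$. Then*

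$$I(W;y)\ge-\tfrac12\log\det\Omega-c_0k+\frac{\mathbb E\big|\mathbb E[y_J|W]\big|^2}{6K},\qquad c_0=\log(4B\sqrt{2\pi e}).$$

*Proof.* For $\theta\in\mathbb R^J$, define $F_\theta(u)=\int e^{\theta\cdot b}\rho(u,b)\,db$ on $\mathbb R^H$. Prékopa's theorem shows that $F_\theta$ is log-concave. Moreover, $\int F_{\pm\theta}\le e^{K|\theta|^2/2}$ and $F_0\le B^k$.

Cauchy–Schwarz gives $F_0^2\le F_\theta F_{-\theta}$. By Hölder's inequality,

$$B^{-k}\le\Big(\int F_0^{2/3}\Big)^3\le\Big(\int F_\theta^{1/2}\Big)^2\int F_{-\theta}.$$

For fixed $u_0$, integrate $\sqrt{F_\theta(u_0)F_\theta(u)}\le F_\theta((u+u_0)/2)$ over $u$ and square. This gives

$$F_\theta(u_0)\Big(\int F_\theta^{1/2}\Big)^2\le4^k\Big(\int F_\theta\Big)^2.$$

Together, these bounds yield $\sup F_\theta\le(4B)^ke^{3K|\theta|^2/2}$.

Condition on $W$. Let $\gamma$ be the density of $\mathcal N(a(W),\Omega)$, and take $\theta=\mathbb E[y_J|W]/(3K)$. The function $\Phi(y)=\theta\cdot y_J+\log\gamma(y_H)$ satisfies $\mathbb E_\mu e^\Phi\le\sup F_\theta$. Apply (7) and average over $W$. $\square$

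Set $c_1=c_0+1$ and $M=e^{4c_1}$, and suppose $\beta>9MK$. Let $H=\{i:d_i\le1/M\}$, with complement $J$ and size $k$. If $k=0$, then (12) gives $\Delta_t\ge(\beta-2MK)I_t$.

Suppose $k\ge1$. Put $\Omega=M\operatorname{diag}(d_i)_{i\in H}\preceq\mathrm{Id}$ and $z=y_H+\Omega^{1/2}g$, where $g$ is standard Gaussian and independent of $(x,y)$. Draw $y'$ from the law of $y$ given $z$, conditionally independently of $(x,y)$. Data processing and the Gaussian maximum-entropy bound give

$$I(x;y')\le I(z;y)\le\tfrac12\log\det(\mathrm{Id}+\Omega^{-1})\le-\tfrac12\log\det\Omega+k. \tag{14}$$

Let $\zeta=\mathbb E[y|z]$ and $\tau=\mathbb E|f_J|^2$. Lemma C.2 with $W=a(W)=z$, combined with (14), gives

$$\mathbb E|\zeta_J|^2\le6Kc_1k. \tag{15}$$

Apply the lemma again with $W=x$, estimator $f_H$ and matrix $\Omega/M$. Subtracting (14) gives

$$I_t-I(x;y')\ge\tfrac k2\log M-c_1k+\frac\tau{6K}=c_1k+\frac\tau{6K}=:\Xi.$$

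We now bound the reconstruction cost. Since $(y',z)$ has the law of $(y,z)$, we have $\mathbb E(y_i-y_i')^2\le4Md_i$ for $i\in H$. Thus $\chi_i\le4M$ for these coordinates. For $i\in J$,

$$\chi_i=\frac{\mathbb Ef_i^2-\mathbb E[f_i\zeta_i]}{d_i}\le M\Big(\tfrac32\mathbb Ef_i^2+\tfrac12\mathbb E\zeta_i^2\Big).$$

Using (15) and $K,c_1\ge1$, we obtain

$$\sum_i\chi_i\le4Mk+\tfrac32M\tau+3MKc_1k\le9MK\,\Xi.$$

Lemma C.1 gives $\Delta_t\ge(\beta-9MK)\Xi\ge\beta-9MK$.

In both cases, $\Delta_t\ge(\beta-9MK)\min\{1,I_t\}$. Hence every trajectory collapses, which proves part 2 with $C_*=9M$. $\square$

## D Proof of Theorem 3.2: Exact Thresholds

Define

$$\theta_t=s\Sigma_t^{-1}f_t,\qquad a_t=\tfrac s2|f_t|^2_{\Sigma_t},\qquad\varphi_t(y)=\log\mathbb E_pe^{\theta_t(x)\cdot y-a_t(x)}. \tag{16}$$

Then $q_{t+1}(dx|y)=e^{\theta_t\cdot y-a_t-\varphi_t(y)}p(dx)$. The function $\varphi_t$ is smooth and convex, with

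$$\nabla\varphi_t=\mathbb E_{t+1}[\theta_t|y],\qquad\nabla^2\varphi_t=\mathrm{Cov}_{t+1}(\theta_t|y).$$

Both derivatives have polynomial growth by Lemma A.1.

We use the Gaussian covariance identity (Bobkov et al., 2001). For locally Lipschitz $F,H$ with gradients of polynomial growth,

$$\mathrm{Cov}(F(g),H(g))=\int_0^1\mathbb E[\nabla F(g_\tau)\cdot\nabla H(g)]\,d\tau,$$

where $g_\tau=\tau g+\sqrt{1-\tau^2}g'$ and $g'$ is an independent copy of $g$.

Let $\beta>\kappa$, and choose a representation $y=T(\omega,g)$ with $L^2<\beta$. Conditionally on $\omega$, apply the identity to $F=T_i$ and $H=(\partial_i\varphi_t)\circ T$. Sum over $i$ and average over $\omega$. Since $\nabla^2\varphi_t\succeq0$,

$$\mathbb E[y\cdot\nabla\varphi_t]=\int_0^1\mathbb E\operatorname{tr}\big(DT(g_\tau)DT(g)^\top\nabla^2\varphi_t(y)\big)d\tau\le L^2\,\mathbb E\operatorname{tr}\nabla^2\varphi_t. \tag{17}$$

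By Lemma A.1(a,b), the left side is $s\operatorname{tr}(\Sigma_t^{-1}V_t)+o(1)$. Under $Q_t$, the vector $f_t-V_ty$ has second-moment matrix $V_t-V_t^2=V_t\Sigma_t$. Conditional means minimize squared error, so the same lemma gives

$$\mathbb E\operatorname{tr}\nabla^2\varphi_t\le s^2\,\mathbb E_{t+1}|\Sigma_t^{-1}(f_t-V_ty)|^2=s^2\operatorname{tr}(\Sigma_t^{-1}V_t)+o(1). \tag{18}$$

Thus $(1-L^2/\beta)\operatorname{tr}(\Sigma_t^{-1}V_t)\le o(1)$. It follows that $V_t\to0$, and then $I_t\to0$. This proves $\beta_*\le\kappa$.

For a whitened scale mixture, $T(S,g)=S^{1/2}g$ gives $\kappa\le\operatorname{ess\,sup}\|S\|_2$. For each unit vector $e$,

$$K\ge\lim_{r\to\infty}\frac2{r^2}\log\mathbb Ee^{r^2e^\top Se/2}=\operatorname{ess\,sup}e^\top Se.$$

Taking a countable dense set of unit vectors gives $K\ge\operatorname{ess\,sup}\|S\|_2$. Since $K\le\beta_*\le\kappa$, all these quantities coincide, which proves part 3. Gaussian data have $S=\mathrm{Id}$, so part 4 follows from this and Appendix B. $\square$

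## E Proof of Theorem 4.1

### E.1 Perturbed Exponential Tilts

**Lemma E.1** (Tilt Estimates). *Assume the conditions on $\mu$ and $\beta$ in Theorem 4.1. Let $D$ be convex with $0\le D(y)\le A(1+|y|^2)$. Put $\varepsilon=\mathbb ED(y)$ and $\psi(u)=\log\mathbb Ee^{u\cdot y-D(y)}$.*

*(a) On each fixed ball, $\nabla\psi-\nabla\Lambda$ and $\nabla^2\psi-\nabla^2\Lambda$ are $O(\varepsilon^{3/4})$.*

*(b) There is $K'\in(K,\beta)$ such that, for all $u$,*

$$|\nabla\psi(u)|\le K'|u|+C\varepsilon^{3/4},\qquad|\nabla\psi(u)-u|\le C(|u|^2+\varepsilon^{3/4}).$$

*The constants depend on $D$ only through $A$.*

*Proof.* (a) We have $(1-e^{-D})^{4/3}\le D$. For $j=0,1,2$ and bounded $u$, Hölder's inequality gives

$$\mathbb E[(1-e^{-D})|y|^je^{u\cdot y}]\le C\varepsilon^{3/4}.$$

Jensen's inequality gives $e^{\psi(u)}\ge e^{-\varepsilon}\ge e^{-A(1+n)}$. The claim follows from the formulas for the tilted mean and covariance.

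(b) Let $K_0=K$ for scale mixtures and $K_0=2K$ otherwise, so that $K_0<\beta$. We first show that

$$|\nabla\Lambda(u)|\le K_0|u|,\qquad|\nabla\psi(u)|\le K_0|u|+C. \tag{19}$$

In general, $-\varepsilon\le\psi(u)\le K|u|^2/2$. Convexity gives $r|\nabla\psi(u)|\le K(|u|+r)^2/2+\varepsilon$ for every $r>0$. Optimizing over $r$ yields $|\nabla\psi(u)|\le2K|u|+\sqrt{2K\varepsilon}$. The case $D=0$ gives the bound for $\Lambda$.

For a scale mixture, $\|S\|_2\le K$ almost surely, and $\nabla\Lambda(u)$ is a weighted average of $Su$. Similarly, $\nabla\psi(u)$ is a weighted average of $S^{1/2}m_S(S^{1/2}u)$, where $m_S(b)$ is the mean of the density proportional to

$$\exp\big(b\cdot g-D(S^{1/2}g)-|g|^2/2\big).$$

A standard Gaussian reweighted by a log-concave function has covariance at most $\mathrm{Id}$ (Brascamp & Lieb, 1976). Hence $m_S$ is $1$-Lipschitz. Also $|m_S(0)|\le\mathbb E|g|/\mathbb Ee^{-A(1+K|g|^2)}$. This proves (19).

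Choose $K'\in(K_0,\beta)$. Outside a fixed ball, (19) gives $|\nabla\psi(u)|\le K'|u|$. Inside that ball, use (a) and the bound on $\nabla\Lambda$. This proves the first estimate, which implies the second for $|u|\ge1$. For $|u|\le1$, use (a) and $\nabla\Lambda(u)=u+O(|u|^2)$. $\square$

### E.2 Geometric Convergence

Use the notation (16), and define $f_{t+1}(x)$ for every $x$ by Bayes' formula. For a latent distribution $\pi$ with finite $\mathrm{KL}(\pi\|p)$ and $\mathbb E_\pi|f_t|^2$, set $b_t=\mathbb E_\pi\theta_t$ and

$$D_t(y)=\mathrm{KL}(\pi\|q_{t+1}(\cdot|y))=\varphi_t(y)-b_t\cdot y+\mathbb E_\pi a_t+\mathrm{KL}(\pi\|p).$$

This function is convex and nonnegative. It has quadratic growth because $\varphi_t(y)\le s|y|^2_{\Sigma_t}/2$. With $\psi_t$ and $\varepsilon_t$ defined from $D_t$ as in Lemma E.1,

$$f_{t+1}(x)=\nabla\psi_t(\theta_t(x)-b_t). \tag{20}$$

First take $\pi=\bar q_{t+1}$. Lemma A.1 bounds the growth constant of $D_t$ uniformly for $t\ge1$. For $t=0$ it is finite because $\mathcal L(q_1,f_0,\Sigma_0)<\infty$. We have

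$$R_{t+1}=\mathbb E_{t+1}[\theta_t\cdot y-a_t]-\mathbb E\varphi_t, \tag{21}$$

and hence $I_{t+1}+\varepsilon_t=\mathbb E_{t+1}[\theta_t\cdot y]$. Since the trajectory collapses, Lemma A.1 gives $\Sigma_t\to\mathrm{Id}$ and $\mathbb E_{t+1}|f_t|^2\to0$. Thus $b_t\to0$ and $\varepsilon_t\to0$.

By (20) and Lemma E.1(b),

$$|f_{t+1}|\le sK'\|\Sigma_t^{-1}\|_2|f_t|+o(1)$$

uniformly in $x$. The coefficient is eventually at most some $\alpha<1$. With $w=1+|f_0|$, it follows that $\sup_x|f_t|/w$ is finite for all $t$ and tends to zero. In particular, $\eta_t:=\|f_t\|_{L^2(p)}\to0$.

From now on take $\pi=p$. The growth constants are again uniformly bounded. For large $t$ we have $\beta\Sigma_t\succeq K\,\mathrm{Id}$, so $a_t\ge\Lambda(\theta_t)$. Then $\mathbb E\varphi_t\le\log\mathbb Ee^{\varphi_t}\le0$, and

$$\varepsilon_t\le\mathbb E_pa_t\le C\eta_t^2. \tag{22}$$

Centering does not increase the $L^2(p)$ norm. Therefore (20) gives, for large $t$,

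$$\eta_{t+1}\le\alpha\eta_t+C\eta_t^{3/2},\qquad|f_{t+1}|\le\alpha|f_t|+C\eta_t.$$

Consequently, $|f_t|\le Cr^tw$ for some $r<1$.

To bound the rate term, complete the square and use (10). For large $t$,

$$\mathbb E_{t+1}[\theta_t\cdot y-a_t]=\mathbb E_{t+1}[\theta_t\cdot f_{t+1}-a_t]\le\tfrac s2\|\Sigma_t^{-1}\|_2\operatorname{tr}V_{t+1}\le\alpha R_{t+1}.$$

Jensen's inequality gives $-\mathbb E\varphi_t\le\mathbb E_pa_t$. Substituting both bounds into (21) yields

$$R_{t+1}\le C\eta_t^2,\qquad\operatorname{tr}V_{t+1}\le C\eta_t^2. \tag{23}$$

### E.3 The Exact Rate

Suppose $|f_t|\le Cr^tw^j$ for all $t$, where $r<1$ and $j\ge1$. Put $e_t=f_{t+1}-s(f_t-\mathbb E_pf_t)$. All moments of $w$ are finite, so Lemma E.1(b), (22) and (23) give

$$|e_t|\le Cr^{3t/2}w^{2j}.$$

The centered functions $\tilde f_t=f_t-\mathbb E_pf_t$ satisfy

$$\tilde f_{t+1}=s\tilde f_t+e_t-\mathbb E_pe_t,\qquad\mathbb E_pf_{t+1}=\mathbb E_pe_t. \tag{24}$$

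The assumed bound therefore holds again with $j$ replaced by $2j$ and $r$ replaced by any number greater than $\max\{s,r^{3/2}\}$. After finitely many repetitions, we have $r^{3/2}<s$. Then $\sum_t\beta^t|e_t|\le Cw^{2j}$. By (24), $\beta^tf_t$ converges pointwise and in $L^2(p)$ to a function $h$. The upper bounds in the theorem follow from (23).

Fix $x,x'$ and put $\delta_t=\beta^t(f_t(x)-f_t(x'))$. By (20), $\delta_{t+1}=H_t\Sigma_t^{-1}\delta_t$, where $H_t$ averages $\nabla^2\psi_t$ along the segment between the two arguments. Each $H_t$ is positive definite because $\mu$ has a density. Lemma E.1(a), (22) and (23) give $H_t\Sigma_t^{-1}=\mathrm{Id}+O(r^t)$. A product of invertible matrices with summable deviations from the identity has an invertible limit. Hence $\delta_0\ne0$ implies $h(x)\ne h(x')$. In particular, $h$ is not almost everywhere zero.

Finally, $Z_t\le1$ and Jensen's inequality give $d\bar q_{t+1}/dp\ge e^{-C(1+|f_t|^2)}\ge e^{-C'w^2}$. By (10) and Fatou's lemma,

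$$\liminf_t\beta^{2t}I_t\ge\frac1{2K}\mathbb E_p\big[e^{-C'w^2}|h|^2\big]>0.\qquad\square$$

## F Proof of Theorem 4.2

Whiten by $\Sigma_y^{-1/2}$, and put $P=2\lambda\Sigma_y$ and $M=\mathrm{Id}+P$. In these coordinates the claimed threshold is $b=\operatorname{ess\,sup}\lambda_{\max}(SM)\ge1$. After subtracting its value at the trivial solution, the penalty is

$$\tfrac12\mathbb E(y-f)^\top P(y-f)-\tfrac12\operatorname{tr}P.$$

The decoder update is unchanged. In (4), (9) and (16), $\Sigma_t^{-1}$ is replaced by $M_t=\Sigma_t^{-1}+P$. The objective along the trajectory becomes

$$\mathcal L_t=\tfrac12\log\det\Sigma_t-\tfrac12\operatorname{tr}(PV_t)+\beta R_t.$$

The new term is bounded and vanishes as $V_t\to0$. Therefore Lemma A.1 and the first claim of Lemma B.1 hold with the same proofs.

**Lower Bound.** If $1<\beta<b$, some $\theta$ satisfies $\theta^\top S\theta>\beta\theta^\top M^{-1}\theta$ with positive probability. After scaling $\theta$ up, the variable $U=\exp(\theta\cdot y-\beta\theta^\top M^{-1}\theta/2)$ has mean greater than one. Take $\Sigma_0=\mathrm{Id}$ and $f_0=\beta M^{-1}\theta\,\mathbf 1_A$, with $p(A)=\varepsilon$. Formula (11) holds with this $U$, so the trajectory does not collapse for small $\varepsilon$.

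**Upper Bound.** Let $\beta>b$. Then $S\preceq bM^{-1}$ almost surely. Gaussian integration by parts, conditionally on $S$, gives

$$\mathbb E[y\cdot\nabla\varphi_t]=\mathbb E\operatorname{tr}(S\nabla^2\varphi_t)\le b\,\mathbb E\operatorname{tr}(M^{-1}\nabla^2\varphi_t).$$

Estimating both sides as in Appendix D yields

$$s\operatorname{tr}(M_tV_t)\le bs^2\operatorname{tr}(M_tM^{-1}M_tV_t\Sigma_t)+o(1).$$

Write $M_t=M+X$ with $X=\Sigma_t^{-1}-\mathrm{Id}$. Since $M^{-1}\preceq\mathrm{Id}$,

$$M_tM^{-1}M_t=M+2X+XM^{-1}X\preceq P+\Sigma_t^{-2}.$$

As $0\preceq V_t\Sigma_t\preceq V_t$, the trace on the right is at most $\operatorname{tr}(M_tV_t)$. Thus $(1-b/\beta)\operatorname{tr}(M_tV_t)\le o(1)$, and the trajectory collapses. $\square$

## G Proof of Proposition 5.1

The inequality $\cosh\theta\le e^{\theta^2/2}$ gives $K=1$. The upper bound on $\beta_*$ is (6).

**Global Minimizer.** Whiten the data. For an encoder with $R<\infty$, let $I=I(x;y)$ and $d=\mathbb E\operatorname{Var}(y|x)$. The proof of (10) gives $I\ge(1-d)/2$. The entropy of $y$ is at least that of its noise, so

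$$I\ge\tfrac12\log(1/d)-\tfrac12\log(1+\sigma^{-2}).$$

If $d\ge1/2$, then $\frac12\log(1/d)\le1-d\le2I$. If $d<1/2$, then $I\ge1/4$, and so $\frac12\log(1/d)\le(1+2\log(1+\sigma^{-2}))I$. In the stated range of $\beta$, the optimal objective $\frac12\log d+\beta R$ is therefore positive unless $R=0$. When $R=0$, the encoder is the prior and its unique optimal decoder is trivial.

**A Trapped Trajectory.** Work in the original coordinates, and suppose $1<\beta\le1/(8\sigma^2\log(8/\sigma^2))$. Let $\epsilon=\operatorname{sign}(x_1)$. We show that the iteration preserves the set of decoders

$$f=a\epsilon,\qquad a\ge1/2,\qquad0<\Sigma\le4\sigma^2.$$

Under (4), $\mathbb E[\epsilon|y]=\tanh(ay/(\beta\Sigma))$. By symmetry, the next decoder has mean $a'\epsilon$, where $a'=\mathbb E[y\tanh(ay/(\beta\Sigma))]>0$, and variance $\Sigma'=1+\sigma^2-a'^2$.

On the event $vy\ge1/2$, the conditional probability that $\epsilon\ne v$ is at most $e^{-a/(\beta\Sigma)}\le e^{-1/(8\beta\sigma^2)}$. The complementary event has probability at most $e^{-1/(8\sigma^2)}$. Hence

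$$\Sigma'\le\mathbb E(y-\epsilon)^2\le2\sigma^2+8\,\mathbb P(\epsilon\ne v)\le2\sigma^2+16e^{-1/(8\beta\sigma^2)}\le4\sigma^2.$$

Also $a'^2\ge1-3\sigma^2\ge1/4$, which proves invariance. On this set the whitened decoder variance is at most $4\sigma^2/(1+\sigma^2)\le4/5$. By Lemma A.1(c), trajectories started there do not collapse. $\square$
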